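\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{microtype,natbib,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\one}{{\bf 1}}
\newcommand{\Reg}{{\rm Reg}}
\newcommand{\Risk}{{\rm Risk}}
\newcommand{\Info}{{\rm Info}}
\newcommand{\Rate}{{\rm Rate}}
\newcommand{\cut}{{\rm cut}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\let\eps\varepsilon

\begin{document}
\title{Multi-Armed Bandits with Spillover and Carryover:\\ The Minimax Regret on Every Network}
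\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment on an online platform affects other users (spillover) and later periods (carryover). How much does a large market help a platform that has to learn under both effects? We answer this question for adversarial multi-armed bandits with interference. For a fixed number of arms, we determine the minimax high-probability regret over $T$ rounds up to a single factor $\log T$. The result holds on {\em every} interference network, for every carryover length $\tau$, and for failure probabilities ranging from constant to exponentially small. It also holds for every planar point set with any rate of spatial decay. In expectation, the minimax regret on a network is $\widetilde\Theta(\sqrt{(\tau+1)T}+(\tau/M)^{1/3}T^{2/3})$, where $M$ is an explicit effective market size. Thus, under carryover, a large market lowers the exponent of $T$ from $2/3$ to $1/2$, which no switchback policy can do. Without carryover, we prove a dichotomy for tail risk. It vanishes as the market grows if the market can be cut cheaply into small pieces, and otherwise it stays essentially as large as for a single unit.
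\end{abstract}

\section{Introduction}
Platforms compare product variants by experimenting on their users, and these users interact. A delivery firm that raises courier pay in one district draws couriers away from the adjacent districts. After the raise is withdrawn, the couriers need time to drift back. The first effect is called {\em spillover} and the second {\em carryover}. A common response is the switchback experiment, which treats the whole market as one unit. It avoids spillover, but it makes no use of the size of the market.

\citet{jia2024} introduced {\em Multi-Armed Bandits with Interference} (MABI) to study the cumulative reward of such experiments. In their model, $N$ units lie in the plane, spillover decays with distance, rewards are adversarial, and there is no carryover. They found that switchbacks attain the optimal $\sqrt T$ dependence of the expected regret, and they proposed cluster randomization to make the tail of the regret shrink with $N$.

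The question behind that work is what a large market is worth to a learner. Three parts of it remained open. There was no lower bound on the tail in terms of $N$. The policy relied on planar geometry, whereas many networks have no good clustering. Finally, the model excluded carryover, which is the main weakness of switchbacks. We settle these three issues with one theorem.

\subsection{Our Contributions}
In this subsection the number $k$ of arms is a constant.
\begin{enumerate}
\item {\bf The Minimax Regret.} Let $\delta$ be the failure probability and put $x=(\tau+1)\log(1/\delta)/T$. Theorem~\ref{thm:main} shows that, up to one factor $\log T$, the optimal regret is
\[\sqrt{(\tau+1)T}\;+\;T\cdot\Risk(x)\;+\;\one(\tau\ge1)\cdot T\cdot\Info(x).\]
Here $\Risk$ measures how well the market can be partitioned, and $\Info$ measures how many units must be disturbed in order to observe one. The bounds match on each individual network, and the gap does not depend on $N$.
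\item {\bf Market Size Changes the Exponent.} With carryover, every switchback policy has regret $\widetilde\Omega(\tau^{1/3}T^{2/3})$. The optimal policy divides this term by $M^{1/3}$, where $M$ is computed from the two-hop neighborhood sizes; see Corollary~\ref{cor:network}.
\item {\bf When Tail Risk Vanishes.} Corollary~\ref{cor:tail} gives a necessary and sufficient condition for the tail to vanish as $N\to\infty$. The two benefits of size are different. On bounded-degree expanders, a large market removes the $T^{2/3}$ term but not the tail.
\item {\bf Techniques.}
\begin{enumerate}
\item {\bf Upper Bound.} Each cluster runs a learner that seldom switches and is fed only by short local holdouts. The bound has no logarithmic loss.
\item {\bf Lower Bound.} We give every unit its own multi-scale random walk and let each reward average the walks of the units that conflict with it. For any adaptive policy, the information gained is then at most proportional to the number of units disturbed. For the tail, a minimax argument turns the absence of a good partition into a Gaussian field against which no assignment can hedge.
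\end{enumerate}
\end{enumerate}

\subsection{Related Work}
Designs for {\em estimation} have been studied under spillover \citep{ugander2013,leung2022}, carryover \citep{bojinov2023,hu2022}, and both \citep{jia2023}. The trade-off between the cut and the squared cluster sizes, which defines $\Risk$, appears in \citet{viviano2023} as a criterion for choosing among cluster designs. We show that it limits all adaptive policies. We take the notion of conflicting units, and the resolution of conflicts by a priority order, from \citet{kandiros2024}. Minimax estimation over all designs is studied by \citet{kandiros2026} and \citet{karwa2026}. The bounds in the former paper apply to every network but do not match in general.

For {\em regret} under interference, the closest work is \citet{jia2024}. Later papers mostly consider stochastic rewards without carryover. They study personalized benchmarks \citep{agarwal2024,jamshidi2025}, unknown networks \citep{wang2026,gleich2026}, or the trade-off with estimation \citep{zhang2024}.

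With one unit, carryover is a bounded-memory adversary. \citet{arora2012} obtained regret of order $T^{2/3}$ by batching, and \citet{dekel2014} proved that this exponent is optimal. Our lower bound uses their random walk. In the closely related problem with switching costs, the exact rate contains a logarithm \citep{gan2026}. Extra observations are known to lead back to $\sqrt T$ in that problem \citep{cheng2023}, and rates of the form $\sqrt T+c^{1/3}T^{2/3}$ arise when observations can be bought at a given price $c$ \citep{seldin2014}. In our problem no price is given. Holdouts can overlap, share their costs, or be kept for a long time, and the lower bound has to cover all such designs.

Our policies build on EXP3-IX \citep{kocak2014,neu2015}, on the perturbed leader \citep{kalai2005}, and on the restarts of \citet{altschuler2018}. High-probability lower bounds for one unit are due to \citet{gerchinovitz2016}.

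\section{Formulation and Assumptions}
There is a set $U$ of $N$ units, and there are $T$ rounds and $k\ge2$ arms. A {\em schedule} is an array $z=(z_{ut})\in[k]^{U\times[T]}$. We write $a\cdot\one$ for the schedule that uses arm $a$ everywhere. An {\em instance} is a family of reward functions $Y_{ut}(z)\in[0,1]$, fixed in advance by an adversary. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\widetilde\Theta$ also hides powers of $\log T$.

\subsection{Policy}
In round $t$, a policy chooses $(Z_{ut})_{u\in U}$ as a function of a random seed and of its past observations. It then observes $Y_{ut}(Z)$ for all $u$.

\begin{definition}[Regret]
Let $y_{ut}(a)=Y_{ut}(a\cdot\one)$ and
\[\Reg(a)=\frac1N\sum_{t,u}\big(y_{ut}(a)-Y_{ut}(Z)\big),\qquad \Reg=\max_{a\in[k]}\Reg(a).\]
Given a class of instances, the {\em minimax regret} $R^*(\delta)$ is the infimum of the numbers $R$ for which some policy satisfies $\PP(\Reg>R)\le\delta$ on every instance in the class.
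\end{definition}

\subsection{Spatio-Temporal Interference}
An {\em influence matrix} is a function $w:U\times U\to[0,1]$ with $w(u,u)=1$. For $X\subseteq U$, let $w(u,X)=\max_{v\in X}w(u,v)$, with $w(u,\emptyset)=0$.

\begin{definition}[Spillover and Carryover]
For an integer $\tau\ge0$, the class $\mathcal I(w,\tau)$ consists of the instances such that, for all $u,t,z,z'$,
\[|Y_{ut}(z)-Y_{ut}(z')|\le w\big(u,\{v: z_{vs}\ne z'_{vs}\text{ for some }s\in[t-\tau,t]\}\big).\]
\end{definition}

We study $R^*(\delta)$ for this class, with $w,\tau,T,\delta$ known. There are two main examples.

\paragraph{Networks.} We call $w$ a {\em network} if it takes values in $\{0,1\}$. The reward of $u$ is then an arbitrary function of the recent treatments in $\Gamma(u)=\{v:w(u,v)=1\}$. The network may be directed, and its degrees are unrestricted.

\paragraph{Decaying interference.} Let $w(u,v)=\psi(d(u,v))$, where $d$ is a metric and $\psi\ge0$ is non-increasing with $\psi(0)=1$. For $\tau=0$ this is the decaying interference property of \citet{leung2022} and \citet{jia2024}. We will use the following geometric condition.

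\begin{definition}[Regularity]
Let $B_\theta(u)=\{v:w(u,v)>\theta\}$ and $K\ge1$. The matrix $w$ is {\em $K$-regular} if, for all $\theta>0$ and $v\in U$, the set $\{u:B_{K\theta}(u)\cap B_{K\theta}(v)\neq\emptyset\}$ can be covered by at most $K$ sets, within each of which $w(u,u')>\theta$ for all $u,u'$.
\end{definition}

\begin{remark}\label{rem:regular}
Decaying interference is $4^p$-regular for every $U\subset\mathbb R^p$ with the sup norm and every $\psi$. It is $K$-regular in every metric space if $\psi(4r)\ge\psi(r)/K$ for all $r$, as holds for power laws. To see this, suppose the set in the definition is nonempty, and let $r$ be the largest distance between units with $\psi(r)>K\theta$. The set lies within distance $2r$ of $v$. In the first case it is covered by $4^p$ cubes of side $r$. In the second case its diameter is at most $4r$, and $\psi(4r)>\theta$. In particular, the planar model of \citet{jia2024} is $16$-regular.
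\end{remark}

\section{Minimax Regret}
\subsection{Two Measures of a Market}
A platform can reduce its risk by letting different parts of the market take independent decisions. It pays for this at the boundaries between the parts.

\begin{definition}[Price of Risk]
For a partition $\Pi$ of $U$ into clusters, let
\[\cut(\Pi)=\frac1N\sum_{C\in\Pi}\sum_{u\in C}w(u,U\setminus C),\qquad H(\Pi)=\sum_{C\in\Pi}\Big(\frac{|C|}N\Big)^2.\]
Define $\Risk(x)=\min_\Pi\{\cut(\Pi)+\sqrt{xH(\Pi)}\}$.
\end{definition}

To observe unit $u$ under a given arm, the platform must put a set $E_u$ on that arm. A small set gives a biased observation, and a large set disturbs many other units.

\begin{definition}[Price of Information]
An {\em exposure system} is a family $E=(E_u)_{u\in U}$ of possibly empty subsets of $U$. Units $u$ and $v$, possibly equal, {\em conflict} if $E_u\cap E_v\ne\emptyset$. Let $D_u$ be the number of units that conflict with $u$, and let
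\[b_u=w(u,U\setminus E_u),\qquad \bar b=\frac1N\sum_ub_u,\qquad S=\frac1N\sum_u\sqrt{D_u}.\]
Define $\Info(x)=\min_E\{\bar b+(xS^2/N)^{1/3}\}$.
\end{definition}

Both functions are non-decreasing, and dividing $x$ by $3$ divides them by at most $2$.

\subsection{A High-Probability Regret Characterization}
\begin{theorem}[Minimax Regret]\label{thm:main}
Let $\delta\le1/50$ and $L=\log(1/\delta)$, and suppose that $x=(\tau+1)L/T\le1$. Put
\[\Rate=\sqrt{(\tau+1)T}+T\cdot\Risk(x)+\one(\tau\ge1)\cdot T\cdot\Info(x).\]
\begin{enumerate}
\item[(i)] For every influence matrix, $R^*(\delta)\lesssim k\cdot\Rate$.
\item[(ii)] If $w$ is any network, or if $\tau=0$ and $w$ is arbitrary, then $R^*(\delta)\gtrsim\Rate/\log T$. If $w$ is $K$-regular, then $R^*(\delta)\gtrsim\Rate/(K\log T)$.
\end{enumerate}
\end{theorem}

\subsection{Implications of Theorem \ref{thm:main}}
In this subsection $k$ is a constant. The corollaries are proved in Appendix~\ref{app}.

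\begin{corollary}[Effective Market Size]\label{cor:network}
For a network, let $D_u^\circ=|\{v:\Gamma(u)\cap\Gamma(v)\ne\emptyset\}|$ and
\[M=N\Big/\Big(\frac1N\sum_u\sqrt{D^\circ_u}\Big)^2\in[1,N].\]
If $T\ge4(\tau+1)$, then both $R^*(1/50)$ and the minimax expected regret are
\[\widetilde\Theta\Big(\sqrt{(\tau+1)T}+(\tau/M)^{1/3}\,T^{2/3}\Big).\]
For switchback policies, which give all units the same arm in each round, the lower bound holds with $M$ replaced by $1$.
\end{corollary}

So under carryover, regret $\sqrt{\tau T}$ is attainable exactly when $M\gtrsim\sqrt{T/\tau}$, up to logarithms. No good clustering is needed. For example, an undirected $d$-regular graph of girth at least $5$ has $M=N/(d^2+1)$.

Next, call a sequence of influence matrices with $N\to\infty$ {\em fragmentable} if it has partitions with $\cut\to0$ whose largest cluster has $o(N)$ units.

\begin{corollary}[Dichotomy for Tail Risk]\label{cor:tail}
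Let $\tau=0$ and $e^{-T}\le\delta\le1/50$. Along a fragmentable sequence, $\limsup_NR^*(\delta)=O(\sqrt T)$, uniformly in $\delta$. For any other sequence there is a constant $c_0>0$, depending only on the sequence, such that
\[\limsup_{N}R^*(\delta)\ge c_0\frac{\sqrt{T\log(1/\delta)}}{\log T}.\]
\end{corollary}

Bounded-degree expanders are not fragmentable. On them, without carryover, no policy has a substantially better tail than a switchback. Finally, we evaluate the theorem on the grid.

\begin{corollary}[Power-law Interference]\label{cor:grid}
Let $U$ be the $\sqrt N\times\sqrt N$ grid and $\psi(r)=\min\{1,r^{-\gamma}\}$ with $\gamma>1$. Under the assumptions of Theorem~\ref{thm:main}, and with constants depending on $\gamma$,
\[R^*(\delta)=\widetilde\Theta\Big(\sqrt{(\tau+1)T}+T\min\big\{x^{\frac12},(x/N)^{\frac14}\big\}+\one(\tau\ge1)\,T\min\big\{x^{\frac13},(x/N)^{\frac{\gamma}{3\gamma+2}}\big\}\Big).\]
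\end{corollary}

\subsection{Discussion}
Theorem~\ref{thm:main} does not determine the dependence on $k$. When $\tau\ge1$ and $w$ is neither a network nor regular, we do not know whether the third term is necessary. We also make no claim about computing the best $\Pi$ and $E$. The policy works with any choice and attains the corresponding bound. For Corollary~\ref{cor:network} it suffices to take $\Pi=\{U\}$ and $E_u=\Gamma(u)$.

\section{Upper Bound}
We prove the following statement for short memory.

\begin{proposition}\label{prop:upper}
Let the horizon be $n$, let $\tau\in\{0,1\}$ and $L\ge1$, and suppose $x=L/n\le1$. For any partition $\Pi$ and exposure system $E$, let
\[\eps=n^{-1/2}+\cut(\Pi)+\sqrt{xH(\Pi)}+\one(\tau=1)\big(\bar b+(xS^2/N)^{1/3}\big).\]
There is a policy such that, on every instance in $\mathcal I(w,\tau)$, $\Reg\lesssim kn\eps$ with probability at least $1-e^{-L}$.
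\end{proposition}

This implies Theorem~\ref{thm:main}(i). Indeed, for $\tau\ge1$, keep the assignment constant on blocks of $\tau+1$ rounds. The block rewards, divided by $\tau+1$, form an instance in $\mathcal I(w,1)$ with horizon $n=\lceil T/(\tau+1)\rceil$.

\subsection{Parameters}
Let $\eta=x/\eps$, so that $\eta n\eps=L$. Our goal is to show that $\eta\Reg\lesssim kL$. As long as two clusters each have fewer than $N/L$ units, merge them. This does not increase the cut, and it increases $H$ by at most $2/L$ in total. Put $\mu_C=\eta|C|/N$. The merged partition has $xH\le2\eps^2$, and hence
\begin{equation}\label{eq:partition}
|\Pi|\le2L,\qquad n\sum_C\mu_C^2\le2L,\qquad \mu_C\le2.
\end{equation}
Let $a^*$ maximize $\sum_{t,u}y_{ut}(a)$. This arm is deterministic, and $\Reg=\Reg(a^*)$.

\subsection{No Carryover}
Let $\tau=0$. Each cluster $C$ runs its own copy of EXP3-IX. It draws $A_{Ct}\sim p_{Ct}$, independently of the other clusters, assigns this arm to its units, and observes the loss $\ell_{Ct}=1-|C|^{-1}\sum_{u\in C}Y_{ut}(Z)$. It uses
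\[\hat\ell_{Ct}(a)=\frac{\ell_{Ct}\one(A_{Ct}=a)}{p_{Ct}(a)+\mu_C},\qquad p_{Ct}(a)\propto\exp\Big(-\mu_C\sum_{s<t}\hat\ell_{Cs}(a)\Big).\]
When $A_{Ct}=a^*$, the loss is at most the deterministic number
\[\ell^+_{Ct}=\min\Big\{1,\ \frac1{|C|}\sum_{u\in C}\big(1-y_{ut}(a^*)+w(u,U\setminus C)\big)\Big\}.\]
Drop the index $C$ for a moment. The standard bound for exponential weights is
\[\mu\sum_t\Big(\sum_ap_t(a)\hat\ell_t(a)-\hat\ell_t(a^*)\Big)\le\log k+\frac{\mu^2}2\sum_{t,a}p_t(a)\hat\ell_t(a)^2.\]
We have $\sum_ap_t(a)\hat\ell_t(a)\ge\ell_t-\mu/(p_t(A_t)+\mu)$ and $\sum_ap_t(a)\hat\ell_t(a)^2\le1/(p_t(A_t)+\mu)$. Therefore
\[\mu\sum_t\ell_t\le\log k+\sum_t(X_t+3X_t'),\qquad X_t=\frac{\mu\ell_t^+\one(A_t=a^*)}{p_t(a^*)+\mu},\quad X'_t=\frac{\mu^2/2}{p_t(A_t)+\mu}.\]
Condition on the past. The inequality $\log(1+y)\ge y/(1+y)$ gives $\E e^{X_t}\le1+\mu\ell_t^+$. Since $0\le X'_t\le1$ and $\E X_t'\le k\mu^2/2$, we also have $\E e^{X'_t}\le1+k\mu^2$. Both variables depend only on the cluster's own draw, so these bounds multiply over clusters and rounds. By Markov's inequality and \eqref{eq:partition}, with probability at least $1-2e^{-2L}\ge1-e^{-L}$,
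\[\eta\Reg\le|\Pi|\log k+\eta n\,\cut(\Pi)+2L+3(2kL+2L)\lesssim kL.\]
This proves Proposition~\ref{prop:upper} for $\tau=0$.

\subsection{Local Probes and Our Policy}
Now let $\tau=1$. A cluster that changes its arm may lose a full round of reward, so the clusters must switch rarely. We therefore leave all exploration to small holdouts, which we call {\em probes}. Let
\[\lambda=\sqrt{\eta/N},\qquad g_u=b_u+\lambda\sqrt{D_u}.\]
Call $u$ {\em active} if $g_u<1$. An active unit has $u\in E_u$, so $\lambda\le g_u$ and $q_u:=\lambda^2/g_u\le1$. Since $\lambda S=(xS^2/(N\eps))^{1/2}\le(xS^2/N)^{1/3}$, we have
\begin{equation}\label{eq:budget}
\frac1N\sum_ug_u\le\eps,\qquad n\sum_{u\text{ active}}q_ug_u^2\le n\lambda^2N\eps=L.
\end{equation}
The policy has three parts.
\begin{enumerate}
\item {\bf Schedule the Probes.} Before the first round, {\em propose} each pair $(u,t)$ with $u$ active independently with probability $q_u$, and give it a uniformly random arm. Order the pairs by $t$ and then by $u$. A pair $(u,t)$ is {\em blocked} if some earlier proposed pair $(v,t')$ has $t'\in\{t-1,t\}$ and $E_u\cap E_v\neq\emptyset$. A proposed pair that is not blocked is {\em launched}: all of $E_u$ receives its arm in round $t$ and, if $t>1$, in round $t-1$. Launched probes never overlap.
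\item {\bf Read the Probes.} For a launched pair $(u,t)$, draw a bit $O_{ut}$ with mean $\frac14+\frac12Y_{ut}(Z)$. Let $G_{Ct}(a)$ be the sum of $g_uO_{ut}$ over the $u\in C$ for which $(u,t)$ was launched with arm $a$.
\item {\bf Treat the Other Units.} In round $t$, the units of $C$ outside the probes receive the arm $A_{Ct}$. It is chosen by a separate copy of the following learner, with inputs $G_{C1},G_{C2},\dots$ and parameter $\mu_C$.
\end{enumerate}

\begin{definition}[Restarted Leader]
The learner works in epochs. At the start of an epoch it draws a fresh perturbation $\theta$ uniformly from $[0,1]^k$. The {\em leader} is the arm that maximizes $\theta(a)$ plus the sum of the inputs $G_s(a)$ received in this epoch, with a fixed rule for ties. The learner plays the current leader. If receiving $G_t$ changes the leader, it records a {\em charge} of $\|G_t\|_1+\mu$. The epoch ends as soon as its charges total at least $1$.
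\end{definition}

\subsection{Bounding the Regret of One Learner}
\begin{lemma}\label{lem:leader}
Fix inputs $G_1,\dots,G_n\in\mathbb R_+^k$ and $\mu\in[0,2]$. Let $m_t=\|G_t\|_1$, $f_\mu(m)=\min\{m,m^2\}+\mu m$ and $\Phi=\sum_tf_\mu(m_t)$. Let $J$ be the number of epochs and ${\rm sw}$ the number of switches. Then $\E2^J\le3^{1+4\Phi}$, and for every arm $a$,
\[\sum_t\big(G_t(a)-G_t(A_t)\big)+\mu\cdot{\rm sw}\le5J+\Phi.\]
\end{lemma}
\begin{proof}
Let $A_t^+$ be the leader after $G_t$ is received. The be-the-leader induction \citep{kalai2005} gives $\sum_t(G_t(a)-G_t(A_t^+))\le1$ over each epoch. Moreover, $G_t(A_t^+)-G_t(A_t)\le m_t\one(A^+_t\ne A_t)$. The charges before the last round $t$ of an epoch total less than $1$. So the epoch, together with the switch that may follow it, contributes at most $2+m_t+\mu\le5+\min\{m_t,m_t^2\}$ to the left side. This proves the displayed bound.

To count epochs, let $c_t=\min\{1,m_t(m_t+\mu)\}\le f_\mu(m_t)$. Split $[n]$ into consecutive intervals, closing an interval as soon as its sum of $c_t$ reaches $1/4$, or at round $n$. There are at most $1+4\Phi$ intervals. Call an epoch {\em short} if it does not contain the last round of any interval. At most $1+4\Phi$ epochs are not short.

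Condition on the history up to the start of an epoch, and follow its leader without restarting. For arm $a$ to become the leader in round $t$, the coordinate $\theta(a)$ must lie in an interval of length $G_t(a)$ determined by the other coordinates. Hence the expected charge in round $t$ is at most $m_t(m_t+\mu)$. A short epoch collects charge at least $1$ before the last round of the interval in which it starts. By Markov's inequality this has probability at most $1/4$.

Give each short epoch the factor $2$ and each other epoch the factor $2/3$. Every factor has conditional mean at most $1$, so their product has mean at most $1$. Finally, $2^J$ is at most $3^{1+4\Phi}$ times this product.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper} with Carryover}
{\bf Step 1: decomposition.} Let $P=\sum_{(u,t)\text{ proposed}}g_u^2$. For $u\in C$, let $\Delta_{ut}=y_{ut}(a^*)-y_{ut}(A_{Ct})$. Call $(u,t)$ {\em free} if $u$ is active and $(u,t)$ is not blocked.

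Suppose that $C$ does not switch between rounds $t-1$ and $t$, and that no probe touches $E_u$ in these rounds. Then $|Y_{ut}(Z)-y_{ut}(A_{Ct})|\le w(u,U\setminus C)+b_u$. A proposal at $v$ violates the second condition for at most $3D_v$ pairs and blocks at most $2D_v$ pairs. Also $\eta D_v/N\le g_v^2$, and by \eqref{eq:budget} at most $\eps N$ units are inactive. Therefore
\begin{equation}\label{eq:decomp}
\eta\Reg\le\lambda^2\sum_{(u,t)\text{ free}}\Delta_{ut}+\sum_C\mu_C\,{\rm sw}_C+5P+2L.
\end{equation}
The right side is a function of the proposals, their arms, the perturbations and the bits.

Lemma~\ref{lem:leader} needs inputs that are independent of the perturbations. The actual inputs are not, because spillover from outside $E_u$ reaches the probes. We first work under an ideal law $\PP^\circ$, in which a probe with arm $a$ returns an independent bit with mean $\frac14+\frac12y_{ut}(a)$.

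\medskip\noindent{\bf Step 2: the ideal law.} We bound four exponential moments under $\PP^\circ$.

(a) By \eqref{eq:budget}, $\E^\circ e^P\le\prod_{u,t}(1+2q_ug_u^2)\le e^{2L}$.

(b) If $(u,t)$ is launched with arm $a$ and $u\in C$, let $X_{ut}=g_uO_{ut}(\one(a=A_{Ct})-\one(a=a^*))$. Otherwise let $X_{ut}=0$. Condition on the perturbations and on the proposals, arms and bits of all earlier pairs. This determines $A_{Ct}$ and whether $(u,t)$ is free. If it is free, then $X_{ut}$ has mean $-\lambda^2\Delta_{ut}/(2k)$ and second moment at most $q_ug_u^2$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and then \eqref{eq:budget}, we get
\[\E^\circ\exp\Big(\frac{\lambda^2}{2k}\sum_{(u,t)\text{ free}}\Delta_{ut}-\sum_{C,t}\big(G_{Ct}(a^*)-G_{Ct}(A_{Ct})\big)\Big)\le e^L.\]

(c) We have $\|G_{Ct}\|_1\le\bar m_{Ct}:=\sum_{u\in C}g_u\one((u,t)\text{ proposed})$, and the variables $\bar m_{Ct}$ are independent. Fix $C,t$, write $\bar m=\bar m_{Ct}$, and let $\varphi(y)=\log\E e^{y\bar m}$. All sums below are over the active units of $C$. Since $\sum q_ug_u\le\mu_C\le2$ and $g_u\le1$, we have $\varphi(1)\le4$, $\varphi'(1)\le e\mu_C$ and $\varphi''(1)\le e\sum q_ug_u^2$. Since $f_{\mu_C}(m)\le3m$,
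\begin{align*}
\E e^{f_{\mu_C}(\bar m)/3}-1&\le\E\big[(\bar m^2+\mu_C\bar m)e^{\bar m}\big]\\
&=e^{\varphi(1)}\big(\varphi'(1)^2+\varphi''(1)+\mu_C\varphi'(1)\big)\lesssim\mu_C^2+\sum q_ug_u^2.
\end{align*}
As $f_{\mu_C}$ is increasing, \eqref{eq:partition} and \eqref{eq:budget} give $\log\E^\circ\exp(\sum_C\Phi_C/3)\lesssim L$.

(d) Under $\PP^\circ$ the inputs are independent of the perturbations. By Lemma~\ref{lem:leader}, the conditional mean of $2^{\sum_CJ_C}$ given the inputs is at most $3^{2L+4\sum_C\Phi_C}$.

Apply Markov's inequality to (a)--(d), each with failure probability $e^{-6L}$. Then $P$, $\sum_C\Phi_C$, $\sum_CJ_C$ and the exponent in (b) are all $\lesssim L$. By Lemma~\ref{lem:leader}, the right side of \eqref{eq:decomp} is $\lesssim kL$ outside an event $\mathcal B$ with $\PP^\circ(\mathcal B)\le4e^{-6L}$.

\medskip\noindent{\bf Step 3: the actual law.} Condition on the proposals, their arms, the perturbations and the earlier bits. The actual mean of $O_{ut}$ differs from its ideal mean by at most $b_u/2\le g_u/2$, and the ideal mean lies in $[\frac14,\frac34]$. So the likelihood ratio of this bit has second moment at most $1+2g_u^2$ under the ideal law. It follows that
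\[\E^\circ\Big(\frac{d\PP}{d\PP^\circ}\Big)^2\le\E\prod_{(u,t)\text{ proposed}}(1+2g_u^2)\le e^{2L}.\]
By the Cauchy--Schwarz inequality, $\PP(\mathcal B)\le e^L\cdot2e^{-3L}\le e^{-L}$. \qed

\begin{remark}[Fading Carryover]
Suppose the rewards are only within $\zeta$ of an instance in $\mathcal I(w,\tau)$, where $\tau\ge1$. Running the proof with $b_u+\zeta$ in place of $b_u$ adds $O(kT\zeta)$ to the bound. So carryover that fades like $e^{-s/t_0}$ after $s$ rounds is covered by taking $\tau=\lceil t_0\log T\rceil$.
\end{remark}

\section{Lower Bound}
In this section we set $K=1$ when $w$ is a network.

\begin{proposition}\label{prop:lower}
Let the horizon be $n\ge3$, let $\tau'\in\{0,1\}$ and $\delta=e^{-L}\le1/50$, and suppose $x=L/n\le2$. Suppose that some policy satisfies $\PP(\Reg>R)\le\delta$ on all of $\mathcal I(w,\tau')$. Then:
\begin{enumerate}
\item[(a)] $R\gtrsim\sqrt n$;
\item[(b)] $R\gtrsim n\,\Risk(x)/\log n$;
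\item[(c)] if $\tau'=1$ and $w$ is a network or is $K$-regular, then $R\gtrsim n\,\Info(x)/(K\log n)$.
\end{enumerate}
\end{proposition}

This implies Theorem~\ref{thm:main}(ii). Let $\tau'=\min\{\tau,1\}$, $B=\lfloor(\tau+1)/(\tau'+1)\rfloor$ and $n=\lfloor T/B\rfloor$. Stretch each round of an instance in $\mathcal I(w,\tau')$ into a block of $B$ rounds, whose rewards depend only on the treatments in the first rounds of blocks. Give reward zero to any leftover rounds. The result lies in $\mathcal I(w,\tau)$. A policy for it can be simulated on the original instance, with the regret divided by $B$. Finally, $n\ge3$, and $n$ lies between $\frac12T/(\tau+1)$ and $3T/(\tau+1)$.

Our instances treat all arms $a\ge2$ alike, so we may assume $k=2$. The guarantee $\PP(\Reg>R)\le\delta$ also holds when the instance is random. We use the following consequence of data processing: for any laws $\PP,\QQ$ and event $\mathcal G$,
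\begin{equation}\label{eq:com}
\PP(\mathcal G)\ge\exp\Big(-\frac{\KL(\QQ\|\PP)+\log2}{\QQ(\mathcal G)}\Big).
\end{equation}

\subsection{The First Two Terms}
Encode the assignment in round $t$ by $s_t\in\{\pm1\}^U$, and write $\ip s{s'}=\frac1N\sum_us(u)s'(u)$.

\begin{proof}[Proof of (a)]
Let $Y_{ut}=(1+s_t(u)\xi_t)/2$, where the $\xi_t$ are independent uniform signs. Then $2\Reg=|\sum_t\xi_t|-\sum_t\ip{s_t}{\one}\xi_t$. Hence $\E\Reg\ge\sqrt{n/12}$ and $\E\Reg^2\le n$. By the Paley--Zygmund inequality, $\PP(\Reg>\sqrt{n/48})\ge1/48>\delta$.
\end{proof}

For $s\in\{\pm1\}^U$, let $\cut_u(s)=w(u,\{v:s(v)\ne s(u)\})$, and let $\cut(s)$ be its average over $u$.

\begin{lemma}[No Assignment Can Hedge]\label{lem:hedge}
Suppose $\rho:=\Risk(x)>2/\sqrt n$. There is a symmetric random vector $\xi\in[-1,1]^U$ such that, for every $s\in\{\pm1\}^U$,
\[\cut(s)+\tfrac12\sqrt x\;\E|\ip s\xi|\gtrsim\rho/\log n.\]
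\end{lemma}
\begin{proof}
Let $r=\lceil4\log(2n)\rceil$, so that $x(3/4)^r\le1/n$. Let $s,s'$ be independent draws from any distribution on $\{\pm1\}^U$, and put
\[\kappa=\E\ip s{s'}^2=\frac1{N^2}\sum_{u,v}\big(\E\,s(u)s(v)\big)^2.\]
All but a fraction $4\kappa$ of the pairs $(u,v)$ satisfy $\PP(s(u)=s(v))\le3/4$. The common refinement $\Pi$ of $r$ independent draws therefore has $\E H(\Pi)\le4\kappa+(3/4)^r$, and $\E\,\cut(\Pi)\le r\,\E\,\cut(s)$. By the definition of $\rho$,
\[\rho\le r\,\E\,\cut(s)+2\sqrt{x\kappa}+n^{-1/2}.\]
One of the first two terms is at least $\rho/4$. Thus $\E F(s,s')\ge1$, where
\[F(s,s')=4r\,\cut(s)/\rho+64x\ip s{s'}^2/\rho^2.\]
The distribution was arbitrary, so the minimax theorem gives a distribution $\nu$ such that $\E_{s'\sim\nu}F(s,s')\ge1$ for every $s$.

Let $g$ be a centered Gaussian vector with covariance $\E_\nu[s's'^{\top}]$. Its coordinates have variance $1$. Let $\xi$ be $\sigma g$ truncated coordinatewise to $[-1,1]$, where $\sigma^{-2}=2\log(24n)$. Then $\E|\xi(u)-\sigma g(u)|\le\sigma e^{-1/(2\sigma^2)}=\sigma/(24n)$.

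Fix $s$. If $\cut(s)\ge\rho/(8r)$, we are done. Otherwise $\ip sg$ has variance $\kappa(s)\ge\rho^2/(128x)\ge1/(64n)$, and
\[\E|\ip s\xi|\ge\sigma\Big(\sqrt{2\kappa(s)/\pi}-\frac1{24n}\Big)\gtrsim\frac{\sigma\rho}{\sqrt x}.\qedhere\]
\end{proof}

\begin{proof}[Proof of (b)]
By (a), we may assume $\rho>2/\sqrt n$. Draw independent copies $\xi_t$ of $\xi$, and let
\[Y_{ut}=\tfrac12+\tfrac14\big(s_t(u)\xi_t(u)-\cut_u(s_t)\big)\in[0,1].\]
Changing the treatments on a set $X\not\ni u$ changes $\cut_u$ by at most $w(u,X)$, so this instance lies in $\mathcal I(w,0)$. The two constant schedules earn $n/2$ on average. Therefore
\[4\Reg\ge\sum_t\big(\cut(s_t)-\ip{s_t}{\xi_t}\big).\]
Define $\QQ$ by giving $\xi_t$, conditionally on the seed and the past, the density $1-\frac12\sqrt x\,{\rm sign}\ip{s_t}{\xi_t}$ relative to its original law. This is a density because $\xi$ is symmetric and $x\le2$. Bounding $\KL$ by $\chi^2$ in each round gives $\KL(\QQ\|\PP)\le nx/4=L/4$.

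Under $\QQ$, each summand has conditional variance at most $1$. By Lemma~\ref{lem:hedge}, its conditional mean is at least $c\rho/\log n$ for an absolute constant $c>0$. So the event $4\Reg\ge cn\rho/\log n-2\sqrt n$ has $\QQ$-probability at least $3/4$. By \eqref{eq:com}, its $\PP$-probability is at least $2^{-4/3}e^{-L/3}>\delta$. Hence $4R\ge cn\rho/\log n-2\sqrt n$, and (a) completes the proof.
\end{proof}

\subsection{The Third Term}
\subsubsection{Challenge}
For one unit, \citet{dekel2014} hide the better arm behind a random walk, so that information arrives only at switches. With many units, neither obvious extension works. A walk shared by all units cancels when two units on different arms are compared. If the walks are independent, a global switch yields $N$ samples, however densely the units are connected. The correlation of the noise has to reflect the cost of disturbing each part of the market. The next lemma supplies suitable weights.

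\begin{lemma}[Averaging Weights]\label{lem:weights}
For every $\lambda>0$ there is a nonnegative matrix $(\alpha_{uv})$ whose rows have sum at most $1$ and Euclidean norm at most $\lambda$, and an exposure system, such that
\[\bar b+\lambda S\le7K\bar\alpha,\qquad\text{where }\bar\alpha=\frac1N\sum_{u,v}\alpha_{uv},\]
and the following holds.
\begin{enumerate}
\item[(N)] In the network case, the columns have sum at most $1$, and $\alpha_{uv}>0$ only if $\Gamma(u)\cap\Gamma(v)\ne\emptyset$.
\item[(R)] In the $K$-regular case, $\alpha_{uv}>0$ only if $w(u,v)\ge\sum_{v'}\alpha_{uv'}$.
\end{enumerate}
\end{lemma}
\begin{proof}
{\bf Networks.} Among the matrices that satisfy the row conditions and (N), choose one that maximizes $\bar\alpha$. Let $F$ be the set of units whose row sum or column sum equals $1$. Then $|F|\le2N\bar\alpha$. Put $E_u=\emptyset$ for $u\in F$ and $E_u=\Gamma(u)$ otherwise, so that $\bar b=|F|/N$.

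Fix $u\notin F$. Consider the vector with entries $\lambda/\sqrt{D_u}$ at the $D_u$ units that conflict with $u$, and zeros elsewhere. It has norm $\lambda$ and vanishes on $F$. So moving row $u$ slightly toward this vector preserves all constraints. By maximality, the sum of row $u$ is at least $\lambda\sqrt{D_u}$. Hence $\bar b+\lambda S\le3\bar\alpha$.

\medskip\noindent{\bf Regular matrices.} Let $w_{u,1}\ge w_{u,2}\ge\cdots$ be the sorted entries of row $u$ of $w$, and let
\[h_u=\max_i\min\{w_{u,i},\lambda\sqrt i\}\in(0,1].\]
If $i$ attains the maximum, put $\alpha_{uv}=h_u/i$ at the $i$ largest entries and zero elsewhere. The row conditions and (R) follow.

Let $\theta_u\in[h_u,2h_u)$ be a power of two. If $i=|B_{\theta_u}(u)|\ge1$, then $w_{u,i}>h_u$, and so $\lambda\sqrt i\le h_u$. Thus $|B_{\theta_u}(u)|\le\theta_u^2/\lambda^2$. Put $E_u=B_{K\theta_u}(u)$, so that $b_u\le K\theta_u$.

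Fix $v$ and a power of two $\theta\le\theta_v$. If $u$ conflicts with $v$ and $\theta_u=\theta$, then $B_{K\theta}(u)$ meets $B_{K\theta}(v)$. By regularity, these units are covered by at most $K$ sets, and a set that contains such a unit $u$ lies inside $B_\theta(u)$. So there are at most $K\theta^2/\lambda^2$ of them. Summing over $\theta$,
\[\sum_u\frac{D_u}{\theta_u}\le2\sum_v\ \sum_{\substack{u\text{ conflicts with }v\\ \theta_u\le\theta_v}}\frac1{\theta_u}\le\frac{4K}{\lambda^2}\sum_v\theta_v.\]
Since $2\lambda\sqrt{D_u}\le\theta_u+\lambda^2D_u/\theta_u$, we get $N(\bar b+\lambda S)\le(3K+\frac12)\sum_u\theta_u\le7KN\bar\alpha$.
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:lower}(c)}\label{sec:info}
Let $\Lambda=1+\lfloor\log_2n\rfloor$ and $V_0=4R+42\sqrt n$. Take $\alpha$ from Lemma~\ref{lem:weights} with
\[\lambda^2=\frac L{540\Lambda^3NV_0}.\]

\noindent{\bf Step 1: the instances.} Let the noise $\omega$ consist of independent $\mathcal N(0,\sigma^2)$ variables $\zeta_t(v)$ and $\xi_t(v,a)$, for $t\in[n]$, $v\in U$ and $a\in\{1,2\}$, where $\sigma=1/(6\Lambda\lambda)$. Let ${\rm pa}(t)$ be $t$ minus the largest power of two dividing $t$. Define
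\[W_0(v)=0,\qquad W_t(v)=W_{{\rm pa}(t)}(v)+\zeta_t(v).\]
Each $W_t(v)$ is a sum of at most $\Lambda$ increments. Each round lies in at most $\Lambda$ of the intervals $({\rm pa}(t),t]$, because intervals of equal length are disjoint.

Give unit $u$ the {\em label} $\chi_t(u)=a$ if $t\ge2$ and a certain set is entirely on arm $a$ in rounds $t-1$ and $t$. This set is $\Gamma(u)$ in case (N) and $\{u\}$ in case (R). Otherwise let $\chi_t(u)=\bot$. The labels have two properties.
\begin{itemize}
\item[(P1)] The labels $\chi_{t-1}(v)$ and $\chi_t(v)$ are never two different arms.
\item[(P2)] In case (N), if $\chi_t(u)=a$ and $\alpha_{uv}>0$, then $\chi_t(v)\in\{a,\bot\}$.
\end{itemize}

For $j\in\{0,1,2\}$ we define an instance $Y^j(\omega)$. The instance $Y^0$ favors neither arm, and $Y^1,Y^2$ favor arms $1,2$. If $\chi_t(u)=\bot$, the reward is $0$. If $\chi_t(u)=a$, the reward is the following number, clipped to $[0,1]$:
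\begin{align*}
\text{in case (N):}\quad&\tfrac12+\tfrac14\textstyle\sum_v\alpha_{uv}\big(W_t(v)+\xi_t(v,a)+\one(a=j)\big),\\
\text{in case (R):}\quad&\tfrac12+\tfrac14\textstyle\sum_v\alpha_{uv}\big(W_t(v)+\one(\chi_t(v)=j)\big).
\end{align*}
These instances lie in $\mathcal I(w,1)$. In case (N), the reward depends only on the treatments in $\Gamma(u)$. In case (R), changing the treatments on a set $X\not\ni u$ has no effect unless $\alpha_{uv}>0$ for some $v\in X$, and then the effect is at most $\sum_{v'}\alpha_{uv'}\le w(u,X)$.

\medskip\noindent{\bf Step 2: the run on $Y^0$.} Run the policy on $Y^0(\omega)$. From now on, $\chi$ denotes the labels in this run, and
\[V=\frac1N|\{(v,t):\chi_t(v)=\bot\}|\ge1.\]
Call $(u,t)$ {\em bad} if, for some arm, the unclipped value in $Y^0$ lies outside $[\frac14,\frac34]$. The sum over $v$ in that value has variance at most $(\Lambda+1)\sigma^2\lambda^2\le1/(18\Lambda)$. So a pair is bad with probability at most $4e^{-9\Lambda}$. Since $n\le2^\Lambda$, there are at most $N$ bad pairs with probability at least $0.99$.

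Let $M_a$ be the contribution to $\Reg(a)$ of the pairs whose label is not $\bot$. In case (R), $M_a=0$. In case (N), $M_a$ is a sum of martingale differences in $[-1,1]$, because $\xi_t(\cdot,1)$ and $\xi_t(\cdot,2)$ are exchangeable and independent of $(\chi_t,W_t)$. Hence $\PP(|M_a|>10\sqrt n)\le0.01$.

Let $\mathcal G$ be the event that $\Reg\le R$, at most $N$ pairs are bad, and $|M_1|,|M_2|\le10\sqrt n$. Then $\PP(\mathcal G)\ge0.95$. A pair with label $\bot$ and $t\ge2$ loses at least $1/4$ unless it is bad. So on $\mathcal G$,
\begin{equation}\label{eq:null}
\Reg(a)\ge\frac{V-2}4-10\sqrt n\quad(a=1,2),\qquad\text{and hence}\qquad V\le V_0.
\end{equation}

\noindent{\bf Step 3: hiding the favored arm.} Fix $j\in\{1,2\}$, and let $\beta_t(v)=\one(\chi_t(v)=j)$ and $\beta_0=0$. Define shifted noise $\omega^j$ by
\[\zeta^j_t(v)=\zeta_t(v)-\beta_t(v)+\beta_{{\rm pa}(t)}(v),\qquad \xi^j_t(v,a)=\xi_t(v,a)-\one(a=j,\ \chi_t(v)=\bot).\]
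We apply this shift only in those rounds $t$ for which rounds $1,\dots,t$ contain at most $NV_0$ labels $\bot$. Later noise is left unchanged.

On $\mathcal G$ the shift is applied in every round, and the shifted walk is $W_t-\beta_t$. We claim that the policy, run on $Y^j(\omega^j)$ with the same seed, then has the same schedule and observations as on $Y^0(\omega)$. By induction, suppose that the schedules agree up to round $t$. In case (R), the shift of $W_t$ cancels the indicator. In case (N) we use (P2). If $\chi_t(u)=j$, then each $v$ with $\alpha_{uv}>0$ has label $j$ or $\bot$, so exactly one of the two shifts cancels the indicator. If $\chi_t(u)$ is the other arm, then no such $v$ has label $j$, and nothing in the reward changes. So the observations in round $t$ agree, which proves the claim.

Next we bound the size of the shift. By (P1), whenever $\beta_{i-1}(v)\ne\beta_i(v)$, one of the two labels is $\bot$. Summing over the shifted rounds,
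\[\sum_{t,v}\big(\beta_t(v)-\beta_{{\rm pa}(t)}(v)\big)^2\le\Lambda\sum_{i,v}|\beta_i(v)-\beta_{i-1}(v)|\le2\Lambda NV_0.\]
Including the shift of $\xi$, we always have $\|\omega^j-\omega\|_2^2\le3\Lambda NV_0$.

Let $\PP$ be the joint law of the seed and $\omega$, and $\QQ_j$ the joint law of the seed and $\omega^j$. The shift in round $t$ is determined by the seed and the noise of earlier rounds. That noise can be recovered, round by round, from the seed and its shifted version. So under $\QQ_j$, the noise of round $t$ is conditionally Gaussian, with the original covariance and with the shift as its mean. By the chain rule,
\begin{equation}\label{eq:kl}
\KL(\QQ_j\|\PP)\le\frac{3\Lambda NV_0}{2\sigma^2}=54\Lambda^3NV_0\lambda^2=\frac L{10}.
\end{equation}

\noindent{\bf Step 4: the regret after the shift.} Let $\Reg^j$ be the regret against arm $j$ in the run on $Y^j(\omega^j)$, and work on $\mathcal G$. The policy earns the same as on $Y^0(\omega)$. For $t\ge2$, the unclipped reward of the schedule $j\cdot\one$ exceeds its value in $Y^0(\omega)$ by
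\[\frac14\sum_v\alpha_{uv}e^j_t(v)\in\Big[0,\frac14\Big],\qquad e_t^j(v)=\begin{cases}\one(\chi_t(v)\notin\{j,\bot\})&\text{in case (N)},\\ \one(\chi_t(v)\ne j)&\text{in case (R)}.\end{cases}\]
Clipping reduces this gain only at bad pairs, and there by at most $1/4$. Moreover,
\[\frac1N\sum_{t\ge2}\sum_{u,v}\alpha_{uv}\big(e^1_t(v)+e^2_t(v)\big)\ge n\bar\alpha-V.\]
In case (N) this holds because $e_t^1+e_t^2=\one(\chi_t\ne\bot)$ and the column sums are at most $1$. In case (R) it holds because $e_t^1+e_t^2\ge1$ and $\bar\alpha\le1\le V$. Together with \eqref{eq:null}, this gives
\[\Reg^1+\Reg^2\ge\frac{V-2}2-20\sqrt n+\frac{n\bar\alpha-V}4-\frac12\ge\frac{n\bar\alpha}4-22\sqrt n\qquad\text{on }\mathcal G.\]
So for some $j\in\{1,2\}$, the regret on $Y^j$ is at least $n\bar\alpha/8-11\sqrt n$ with $\QQ_j$-probability at least $1/3$. By \eqref{eq:com} and \eqref{eq:kl}, this event has $\PP$-probability at least $e^{-0.3L}/8>\delta$. Therefore $n\bar\alpha\le8R+88\sqrt n\le3V_0$.

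The exposure system of Lemma~\ref{lem:weights} now satisfies $\bar b\le21KV_0/n$ and $S\le21KV_0/(n\lambda)$. Substituting the value of $\lambda$,
\[\Info(x)\le\bar b+\Big(\frac{LS^2}{nN}\Big)^{1/3}\lesssim\frac{K\Lambda V_0}n.\]
By part (a), $V_0\lesssim R$. This proves (c) and completes the proof of Theorem~\ref{thm:main}. \qed

\appendix
\section{Proofs of the Corollaries}\label{app}

\begin{proof}[Proof of Corollary \ref{cor:network}]
The choices $\Pi=\{U\}$ and $E_u=\Gamma(u)$ give $\Risk(x)\le\sqrt x$ and $\Info(x)\le(x/M)^{1/3}$. For any exposure system, let $F=\{u:\Gamma(u)\not\subseteq E_u\}$, so that $\bar b=|F|/N$. We have $D^\circ_u\le D_u+|F|$ for $u\notin F$ and $D_u^\circ\le N$ for $u\in F$. Thus $M^{-1/2}\le S/\sqrt N+2\sqrt{\bar b}$, and
\[(x/M)^{1/3}\le(xS^2/N)^{1/3}+(4x\bar b)^{1/3}\le(xS^2/N)^{1/3}+\bar b+2\sqrt x.\]
So $\Info(x)\ge(x/M)^{1/3}-2\sqrt x$, and Theorem~\ref{thm:main} gives the claim for $R^*(1/50)$.

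For the upper bound in expectation, use $\delta=\min\{1/50,\sqrt{(\tau+1)/T}\}$ and $\Reg\le T$. For the lower bound, reduce to horizon $n$ as before, and suppose that $\E\Reg\le R_0$ on every instance. The proof of Proposition~\ref{prop:lower}(a) gives $R_0\ge\sqrt{n/12}$. Section~\ref{sec:info} uses only $R\gtrsim\sqrt n$ and the bound $\PP(\Reg>R)\le\delta$ on the three random instances $Y^j$. On each of them, the regret in a round against arm $\max\{j,1\}$ lies in $[-1,1]$ and has nonnegative conditional mean. So the negative part of $\Reg$ has mean at most $\sqrt n$. By Markov's inequality, the required bound holds with $\delta=1/50$ and $R=50(R_0+\sqrt n)$.

Finally, copy any one-unit instance to all units, with each reward depending only on the unit's own treatments. A switchback policy then faces the problem with $N=M=1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:tail}]
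If the largest cluster contains a fraction $p$ of the units, then $p^2\le H\le p$. So a sequence is fragmentable if and only if $\Risk(1)\to0$. For $x\le1$ we have $\sqrt x\,\Risk(1)\le\Risk(x)\le\Risk(1)$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:grid}]
Here constants may depend on $\gamma$. By Remark~\ref{rem:regular}, it suffices to evaluate $\Risk$ and $\Info$.

Since $\sum_i\psi(i)<\infty$, a tiling by squares of side $r$ has $\cut\lesssim1/r$ and $H\le r^2/N$. Take $r=\lceil(N/x)^{1/4}\rceil$, or a single cluster, to get the upper bound on $\Risk$. Conversely, if some cluster has more than $N/2$ units, then $H\ge1/4$. Otherwise, at least $\sqrt{|C|}$ grid edges leave each cluster $C$ \citep{bollobas1991}. Since $\psi(1)=1$, Jensen's inequality gives $\cut\gtrsim\frac1N\sum_C\sqrt{|C|}\ge(NH)^{-1/2}$. Hence $\cut+\sqrt{xH}\gtrsim(x/N)^{1/4}$.

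Taking $E_u$ to be the ball of radius $r\ge1$ gives $\Info(x)\lesssim r^{-\gamma}+(xr^2/N)^{1/3}$, and taking $E_u=U$ gives $\Info(x)\le x^{1/3}$. Choose $r=(N/x)^{1/(3\gamma+2)}$ for the upper bound. Conversely, let $\eps=\Info(x)$, and assume $\eps<1/2$, since otherwise there is nothing to prove. In an optimal system, at least $N/2$ units have $b_u\le2\eps$. For each of them, $E_u$ contains all units at distance less than $r=(2\eps)^{-1/\gamma}$. Tile the grid with $O(1+N/r^2)$ cells of diameter less than $r$. Any two of these units in the same cell conflict, so convexity gives $S\gtrsim\min\{r,\sqrt N\}$. Therefore $\eps^3\gtrsim x\min\{\eps^{-2/\gamma}/N,1\}$, which is the claimed lower bound.
\end{proof}
\end{document}
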